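# On the lifting of cyclic inequalities for the uncapacitated plant location problem: counting and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Padberg and Rao lifted the inequality of the $k\times k$ cyclic matrix with $t$ consecutive ones per row to a facet of the plant location polytope. They observed that the outcome is not unique. We prove that for all $t\ge3$ and $k>2t$ the number of such liftings with 0-1 coefficients lies between $2^{\lfloor k/200\rfloor^2}$ and $2^{k^2}$. For $k\le 2t$ it is at most $k!$. Deciding whether a given set of coefficients can be raised to one is coNP-complete for each fixed $t\ge4$, and for $t=3$ with $k\not\equiv1 \pmod 3$. For each fixed $t\ge4$ and $k\equiv 1\pmod t$, the separation problem for the liftings is $\Sigma_2^p$-complete. So is the separation problem for the class of all facets with 0-1 coefficients.

## 1. INTRODUCTION

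In [5], Cho, Padberg and Rao identified the non-trivial facets with 0-1 coefficients of the plant location problem (PLP) with certain maximal 0-1 matrices. They applied this to the inequality, given in [4], of the cyclic matrix $C(k,t)$, which has $t$ consecutive ones in each row. Their theorem 4.2 adds ones to $C(k,t)$ in a regular pattern until it is maximal. Their remark 4.6 displays a second way of doing so for $k=11$ and $t=3$.

That remark suggests three questions:

1) To how many facets can one cyclic inequality be lifted?

2) How hard is it to decide which coefficients can be raised together?

3) How hard is it to find a lifting that cuts off a given point?

Section 2 translates the validity of a lifted inequality into a problem on integer sequences. Section 3 shows that this problem can express satisfiability when $t\geq 4$, and a problem on two disjoint paths when $t=3$.

In section 4, we answer question 1 for all $t\ge3$ and $k>2t$, up to a constant factor in the exponent. The number of liftings is $2^{\Theta(k^2)}$, with constants independent of $t$. In fact, the liftings take every 0-1 pattern on a fixed square submatrix of order $\lfloor k/200\rfloor$. The polytope with $k$ plants and $k$ destinations has at most $2^{k^2+k}$ facets with 0-1 coefficients, so a single cyclic inequality already gives the right order of the exponent.

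Section 5 treats questions 2 and 3. Validity is coNP-complete for each fixed $t\ge3$ and each residue of $k$ modulo $t$, except possibly for $t=3$ and $k\equiv1$, which we leave open. Separation is $\Sigma_2^p$-complete for each fixed $t\ge4$ and $k\equiv1\pmod t$. The same reduction applies to the whole class of facets characterized in [5].

The extreme cases of the cyclic inequality have been studied before. For $k=t+1$ it is Guignard's facet [11]. For $t=2$ and odd $k$ it is the odd-cycle inequality, whose lifting was studied by Cornuéjols and Thizy [7]; we do not treat $t=2$. Further families of facets, some exponentially large, are given in [1] and [10]. Polynomial separation algorithms are known for the unlifted odd-cycle inequalities [2] and for one exponentially large family of facets [9]. Sequential lifting is known to be NP-hard for knapsack covers [3]. We know of no earlier estimate of the number of liftings of $C(k,t)$ for $t\ge3$, and of no earlier hardness result for them.

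## 2. Extensions of a cyclic matrix.

In this section, we fix the notation and reduce the validity of a lifted inequality to a question about sequences.

As in [5], $L_I^{pd}$ is the convex hull of the 0-1 vectors $(x,y)$ satisfying

$$\sum_i x_{ij}\le1\ \text{ for all } j,\qquad x_{ij}+y_i\le1\ \text{ for all } i,j. \tag{2.1}$$

There are $p$ plants $i$ and $d$ destinations $j$, and $y_i=1$ means that plant $i$ is closed.

Let $S$ be a $k\times k$ 0-1 matrix with no zero column. Row $i$ *covers* column $j$ if $s_{ij}=1$. The covering number $\beta(S)$ is the least number of rows that cover all columns.

The maximum of $\sum s_{ij}x_{ij}+\sum y_i$ over $L_I^{kk}$ is $2k-\beta(S)$, see [4]. Indeed, a set $O$ of open plants yields $k-|O|$ plus the number of columns that $O$ covers. Opening one more plant for an uncovered column does not decrease this value.

**Theorem 2.1.** *Let $k\ge3$. Suppose that the bipartite graph of $S$ is connected, that every column of $S$ contains a zero, and that changing any zero to a one lowers $\beta(S)$. Then $\sum s_{ij}x_{ij}+\sum y_i\le 2k-\beta(S)$ is a non-trivial facet of $L_I^{pd}$ for all $p,d\ge k$.*

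*Proof:* See [5, theorem 3.4].

Let $2\le t<k$ and write $k=tm+n$ with $1\le n\le t$. Number the rows and columns $0,\dots,k-1$. Row $i$ of $C=C(k,t)$ covers the columns $i,\dots,i+t-1$ modulo $k$. Thus $\beta(C)=m+1$.

**Definition.** An *extension* of $C$ is a 0-1 matrix $S\ge C$. It is *valid* if $\beta(S)=m+1$, that is, if

$$\sum_i\sum_j s_{ij}x_{ij}+\sum_i y_i\le 2k-m-1 \tag{2.2}$$

is valid for $L_I^{kk}$. A *lifting* of $C$ is a maximal valid extension with a zero in every column. The number of liftings is denoted by $\lambda(k,t)$.

By theorem 2.1, liftings give facets (2.2). Different liftings give different facets, because $L_I^{kk}$ is full-dimensional.

**Remark 2.1.** If $k\le2t$, then $m=1$ and a maximal valid extension has exactly one zero in each row. The zeros of a lifting then form a permutation, so $\lambda(k,t)\le k!$. From now on we assume $m\ge2$.

**Construction 1.** Divide the columns into $m$ blocks. Block 0 consists of the columns $(0,a)=a$ for $0\le a<t+n$. For $1\le s<m$, block $s$ consists of the columns $(s,a)=n+st+a$ for $0\le a<t$.

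For $s\ge1$, let $[s,a]$ be the row of $C$ that starts in column $(s,a)$. It covers $(s,b)$ for $b\ge a$ and $(s+1,b)$ for $b<a$, where block $m$ means block 0. Let $[0,a]$ be the row that starts in column $a+1$ if $a\le t+n-2$, and the row that starts in column 0 if $a=t+n-1$. The rows $[s,a]$ are called the rows of block $s$.

Let $B$ agree with $C$ except in the rows of block 0. In $B$, row $[0,a]$ covers exactly

- all columns of block 0 except $(0,a)$, and
- the columns $(1,b)$ with $b<\min(a,t-1)$.

In $C$, the row starting in column $a+1$ covers $(1,b)$ only for $b\le a-n$. Hence $B\ge C$. The first block of $B$ is modelled on the block $\tilde C_m$ of [5].

**Lemma 2.1.** *Every valid extension $S\ge B$ lies below a lifting.*

*Proof:* For each column, we list $m$ rows of $B$ that cover all the other columns.

*Case 1.* For column $(0,a)$, take $[0,a]$ and $[s,\min(a,t-1)]$ for all $s\ge1$.

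*Case 2.* For column $(s,a)$ with $s\ge1$ and $a\le t-2$, take $[s',a]$ for $s'<s$ and $[s',a+1]$ for $s'\ge s$.

*Case 3.* For column $(s,t-1)$ with $s\ge1$, take $[0,0]$ and $[0,t-1]$, the rows $[s',t-1]$ for $1\le s'<s$, and the rows $[s',0]$ for $s'>s$.

Consequently, no valid extension above $B$ has a column of ones. Any maximal valid extension above $S$ is therefore a lifting. Δ

**Definition.** A *rule* is an expression $(s,a)\to[s',b]$ with $1\le s\le m-1$ and $0\le a\le t-2$. For a set $R$ of rules, $B(R)$ is obtained from $B$ by putting a one in column $(s,a)$ and row $[s',b]$ for each rule.

A sequence $h=(h_0,\dots,h_{m-1})$ with entries in $\{0,\dots,t-1\}$ *climbs* $(s,a)$ if $h_{s-1}\le a<h_s$. It is a *solution* of $R$ if

- (S1) $h_0<h_{m-1}$, and
- (S2) whenever $h$ climbs $(s,a)$, some rule $(s,a)\to[s',b]$ of $R$ has $h_{s'}=b$.

**Lemma 2.2.** *$B(R)$ is valid if and only if $R$ has no solution.*

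*Proof:* For each $s$, column $(s,t-1)$ of $B(R)$ is covered only by rows of block $s$. A cover by at most $m$ rows must therefore consist of one row $[s,h_s]$ from each block.

Such rows cover block 0 if and only if $[m-1,h_{m-1}]$ covers $(0,h_0)$. This is (S1), and it implies $h_0\le t-2$. The remaining columns that these rows leave uncovered in $B$ are exactly those that $h$ climbs. Condition (S2) says that the added ones cover them. Δ

## 3. Two encoding theorems.

In this section, we construct sets of rules whose solutions encode other problems. The first construction needs $t\ge4$, and the second is for $t=3$.

**Construction 2.** Let $t\ge4$, $T=\lfloor(t-2)/2\rfloor$ and $H=2T+1$. Consider variables $z_1,\dots,z_\nu$ with values in $\{0,\dots,T\}$. A *literal* is a statement $z_l=b$, and a *clause* is a disjunction of literals.

Suppose we are given $rT$ clauses $K_{ia}$, where $1\le i\le r$ and $T<a\le2T$. Let $m\ge2(r+\nu)+2$ and put $p_l=2(r+l)-1$. The set $R$ consists of the following rules.

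- (R1) $(s,a)\to[s+1,0]$ for all odd $s<2(r+\nu)$ and all $a<T$.
- (R2) $(2i-1,T)\to[2i+1,H]$ for $1\le i<r$, and $(2r-1,T)\to[2r,0]$.
- (R3) $(2i-1,a)\to[p_l,b]$ for each literal $z_l=b$ of $K_{ia}$.
- (R4) $(m-1,0)\to[1,H]$.

**Theorem 3.1.** *The set $R$ of construction 2 has a solution if and only if the clauses can be satisfied simultaneously.*

*Proof:*

(⇐) Given satisfying values, put $h_{2i-1}=H$ for $i\le r$, $h_{p_l}=z_l$ for $l\le\nu$, $h_{m-1}=1$, and $h_s=0$ elsewhere. This is a solution.

(⇒) Let $h$ be a solution and put $a=h_0$. Let $s$ be the last index with $h_{s-1}\le a$. By (S1), $h$ climbs $(s,a)$ and

$$h_{s'}>a\quad\text{for all } s'\ge s. \tag{3.1}$$

Consider the rule that (S2) provides for $(s,a)$.

*Case 1.* Suppose $a>T$. The rule is of type (R3). It gives a later entry that is at most $T$, contrary to (3.1).

*Case 2.* Suppose $a=T$. The rule is of type (R2), and by (3.1) it gives a later entry equal to $H\ge T+2$. Then $h$ climbs $(s',T+1)$ for some $s'\ge s$. The rule for that column is of type (R3) and gives a still later entry that is at most $T$. This contradicts (3.1).

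*Case 3.* Suppose $a<T$. A rule of type (R1) would contradict (3.1), so the rule is (R4).

Hence $h_0=0$ and $h_1=H$. If $h_{2i-2}=0$ and $h_{2i-1}=H$, then $h$ climbs $(2i-1,a)$ for all $a\le2T$. For $i<r$, rules (R1) and (R2) then give $h_{2i}=0$ and $h_{2i+1}=H$.

By induction, $h$ climbs the column $(2i-1,a)$ of every clause $K_{ia}$. By (R3), the values $z_l=\min(h_{p_l},T)$ satisfy every clause. Δ

When $t=3$, each block has only two columns available for rules. Construction 2 would use both of them to force the sequence, leaving none for a clause. We encode paths instead.

**Construction 3.** Let $t=3$. Let $G_1$ and $G_2$ be directed graphs on $\{0,1,\dots,N\}$ in which every arc leads to a smaller node. Let $\sigma_1$ and $\sigma_2$ be non-zero nodes, and let $m\ge3N+6$. Put

$$\pi_1(0)=1,\quad \pi_2(0)=3,\qquad \pi_1(v)=3v+2,\quad \pi_2(v)=3v+3\quad\text{for } v\ge1.$$

The set $R$ consists of the following rules.

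- (P1) $(s,0)\to[s+1,0]$ for $2\le s\le m-2$.
- (P2) $(\pi_i(v),1)\to[\pi_i(w),2]$ for each arc $(v,w)$ of $G_i$, $i=1,2$.
- (P3) $(1,1)\to[2,0]$ and $(3,1)\to[4,0]$.
- (P4) $(m-1,0)\to[\pi_1(\sigma_1),2]$ and $(1,0)\to[\pi_2(\sigma_2),2]$.

**Theorem 3.2.** *The set $R$ of construction 3 has a solution if and only if there are paths $P_i$ in $G_i$ from $\sigma_i$ to 0, $i=1,2$, whose only common node is 0.*

*Proof:*

(⇐) Put $h_{\pi_i(v)}=2$ for $v\in P_i$, $h_{m-1}=1$, and $h_s=0$ elsewhere. No two non-zero entries are adjacent, and $h$ is a solution.

(⇒) Let $h$ be a solution.

*Step 1. Either $h_2=0$ or $h_4=0$.*

The sequence takes the value 2. Otherwise $h_0=0$ and $h_{m-1}=1$, and the last column $(s,0)$ that $h$ climbs is followed by no zero entry. The rule for that column is then of type (P4), which demands an entry 2.

Let $s$ be the first index with $h_s=2$. By (S1), $s\ge1$, so $h$ climbs $(s,1)$. A rule of type (P2) would demand an earlier entry 2. Hence the rule is of type (P3).

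*Step 2. No two adjacent entries among $h_4,\dots,h_{m-1}$ are non-zero. Moreover, $h_0=0$ and $h_{\pi_1(\sigma_1)}=2$.*

If $h_{s-1}=0<h_s$ and $2\le s\le m-2$, then (P1) gives $h_{s+1}=0$. Starting from the zero found in step 1, this proves the first assertion.

Since $h_{m-1}>0$, we get $h_{m-2}=0$. Thus $h$ climbs $(m-1,0)$, and (P4) gives $h_{\pi_1(\sigma_1)}=2$. There is no rule for $(m-1,1)$, so $h_{m-1}=1$. By (S1), $h_0=0$.

*Step 3. The paths exist.*

Suppose $v\ge1$ and $h_{\pi_i(v)}=2$. By step 2 the preceding entry is 0, so $h$ climbs $(\pi_i(v),1)$. Rule (P2) gives an arc $(v,w)$ of $G_i$ with $h_{\pi_i(w)}=2$.

Starting from $\sigma_1$, we obtain a path $P_1$ ending in 0, and so $h_1=2$. Then $h$ climbs $(1,0)$, and (P4) gives $h_{\pi_2(\sigma_2)}=2$. We obtain $P_2$ in the same way.

For $v\ge1$, the indices $\pi_1(v)$ and $\pi_2(v)$ are adjacent. By step 2, $v$ does not lie on both paths. Δ

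## 4. The number of liftings.

In this section, we count liftings by means of extensions whose validity expresses that two sets are disjoint. Lemma 4.1 is the fooling-set argument for disjointness, familiar from communication complexity [12].

**Definition.** A *test of order $q$* consists of an extension $S_0\ge B$ and two arrays of positions $e_{uv}$ and $e'_{uv}$, where $u$ and $v$ take $q$ values each and the $e_{uv}$ fill a $q\times q$ submatrix.

For $q\times q$ 0-1 matrices $M$ and $M'$, let $S(M,M')$ be $S_0$ with ones added at $e_{uv}$ whenever $M_{uv}=1$, and at $e'_{uv}$ whenever $M'_{uv}=1$. We require that $S(M,M')$ be invalid if and only if $M_{uv}=M'_{uv}=1$ for some $u,v$.

A test restricts to a test of any smaller order.

**Lemma 4.1.** *Given a test of order $q$, every $q\times q$ 0-1 matrix $M$ appears in the positions $e_{uv}$ of some lifting.*

*Proof:* Let $\bar M$ be the complement of $M$. The extension $S(M,\bar M)$ is valid, so by lemma 2.1 it lies below a lifting $S$.

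Suppose $S$ has a one at $e_{uv}$ although $M_{uv}=0$. Let $M^+$ be $M$ with this one added. Then $S\ge S(M^+,\bar M)$, which is invalid. This is a contradiction. Δ

**Lemma 4.2.** *Let $q\ge1$.*

1) *If $t\ge4$ and $m\ge16q+2$, there is a test of order $qT$, where $T=\lfloor(t-2)/2\rfloor$.*

2) *If $t=3$ and $m\ge12q+12$, there is a test of order $q$.*

3) *If $t\ge4q+1$ and $m\ge2$, there is a test of order $q$.*

*Proof:* In each case, every one of $M$ or $M'$ contributes a single rule, and we apply lemma 2.2.

1) Take variables $u_j,v_j,w_j$, $1\le j\le q$, with values in $\{0,\dots,T\}$. Write $u\ne a$ for the disjunction of the literals $u=a'$ with $a'\neq a$. Begin with the $3q-1$ clauses

$$u_1\ne0\ \vee\dots\vee\ u_q\ne0,\qquad\quad v_j=0\ \vee\ w_j\ne0\quad(j\le q),$$

$$w_j=0\ \vee\ w_{j+1}\ne0,\qquad\quad w_j=0\ \vee\ v_{j+1}=0\quad(j<q).$$

They can be satisfied by a choice of $w$ exactly when some $u_i$ is non-zero and at most one $v_j$ is non-zero.

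Index the rows and columns of $M$ and $M'$ by the pairs $(i,a)$ with $1\le i\le q$ and $1\le a\le T$. For each pair, add the clause

$$u_i\ne a\ \vee\ \bigvee\{\,v_j=b\ :\ M_{(i,a),(j,b)}=1\,\}$$

and the corresponding clause for $M'$.

Suppose all clauses hold, and choose $i$ with $u_i=a\ne0$. Both clauses of $(i,a)$ must be satisfied by the single non-zero variable $v_j=b$. Hence $M$ and $M'$ have a common one. Conversely, given a common one at $((i,a),(j,b))$, put $u_i=a$ and $v_j=b$, and set the other $u$'s and $v$'s to zero.

Repeat the first clause until there are $5qT$ clauses. Theorem 3.1 now applies with $r=5q$ and $\nu=3q$.

2) Take $N=4q+2$ and name the nodes, in decreasing order,

$$\sigma_1,\sigma_2,\ a_1,b_1,\dots,a_q,b_q,\ c_1,d_1,\dots,c_q,d_q,\ 0.$$

The graph $G_1$ has arcs

- from $\sigma_1$ to $a_1$ and $b_1$, and from $a_i$ to $a_{i+1}$ and $b_{i+1}$ for $i<q$;
- from $b_i$ to $c_j$ whenever $M_{ij}=1$;
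- from $c_j$ and $d_j$ to $d_{j+1}$ for $j<q$, and from $c_q$ and $d_q$ to 0.

The graph $G_2$ is defined in the same way from $\sigma_2$ and $M'$, with $a$ and $b$ interchanged and with $c$ and $d$ interchanged. The possible paths are

$$P_1=\sigma_1,a_1,\dots,a_{i-1},b_i,c_j,d_{j+1},\dots,d_q,0\qquad\text{with } M_{ij}=1,$$

$$P_2=\sigma_2,b_1,\dots,b_{i'-1},a_{i'},d_{j'},c_{j'+1},\dots,c_q,0\qquad\text{with } M'_{i'j'}=1.$$

They share $b_i$ if $i<i'$, and $a_{i'}$ if $i'<i$. They share $d_{j'}$ if $j<j'$, and $c_j$ if $j'<j$. If $(i,j)=(i',j')$, they share only 0. Now apply theorem 3.2.

3) Let $u$ and $v$ range over $0,\dots,q-1$. Take the rules

- $(1,a)\to[0,u]$ for $3q\le a<4q$, for $a=q+u'$ with $0\le u'<q$ and $u'\ne u$, and for $a=2q+v$ with $M_{uv}=1$;
- $(1,a)\to[1,3q+1+v]$ for $0\le a<q$, for $a=2q+v'$ with $0\le v'<q$ and $v'\ne v$, and for $a=q+u$ with $M'_{uv}=1$.

A solution climbs no column outside block 1, so $h_1\ge h_{m-1}>h_0$. Some rule is therefore used, which means that $h_0<q$ or $3q<h_1\le4q$. Each of these conditions implies the other, as one sees from the climbed columns $(1,h_0)$ and $(1,h_1-1)$, respectively.

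Thus $h_0=u$ and $h_1=3q+1+v$ for some $u$ and $v$. Among the climbed columns of block 1, only $(1,2q+v)$ and $(1,q+u)$ can fail (S2). They satisfy it exactly when $M_{uv}=M'_{uv}=1$. In that case, putting $h_s=h_1$ for all $s\ge1$ gives a solution. Δ

**Theorem 4.1.** *Let $t\ge3$, $k>2t$ and $Q=\lfloor k/200\rfloor$. There are $Q$ rows and $Q$ columns such that every $Q\times Q$ 0-1 matrix is the corresponding submatrix of some lifting of $C(k,t)$. In particular,*

$$2^{\lfloor k/200\rfloor^2}\le\lambda(k,t)\le2^{k^2}.$$

*Proof:* The upper bound counts all 0-1 matrices. The empty set of rules has no solution, so $B$ is valid and $\lambda(k,t)\ge1$. Let $Q\ge1$. By lemma 4.1, it suffices to find a test of order at least $Q$. Note that $k\le t(m+1)$.

*Case 1.* Suppose $m\le46$. Then $t\ge200Q/47>4Q$, and part 3) of lemma 4.2 applies with $q=Q$.

*Case 2.* Suppose $m\ge47$ and $t=3$. Part 2) applies with

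$$q=\lfloor m/12\rfloor-1\ge(m-23)/12\ge(m+1)/24\ge k/72.$$

*Case 3.* Suppose $m\ge47$ and $t\ge4$. Part 1) applies with

$$q=\lfloor(m-2)/16\rfloor\ge(m-17)/16\ge(m+1)/26.$$

Since $T\ge t/5$, the test has order $qT\ge k/130$. Δ

**Remark 4.1.** By remark 2.1, the condition $k>2t$ cannot be weakened. We have not tried to optimize the constant 200.

## 5. The complexity of lifting and of separation.

In this section, $t$ and $n$ are fixed and $m$ is part of the input.

**Theorem 5.1.** *Let $t\ge3$, $1\le n\le t$ and $(t,n)\ne(3,1)$. It is coNP-complete to decide whether a given extension of $C(tm+n,t)$ is valid.*

*Proof:* A cover by $m$ rows certifies invalidity. We reduce satisfiability to invalidity.

*Case 1.* Suppose $t\ge4$. Write the Boolean literals as $z_l=1$ and $z_l=0$, and repeat clauses until their number is a multiple of $T$. Values greater than 1 satisfy no literal, so they do not affect satisfiability. Now apply theorem 3.1 and lemma 2.2.

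*Case 2.* Suppose $t=3$ and $n\in\{2,3\}$. In place of $B$, we use $C$ with a one in row $n$ and column 2. (For $n=2$ this one is already present.) We add rules that refer only to rows of the blocks $s\ge1$.

The columns $n+2$ and $(s,2)$, $s\ge1$, force a cover by $m$ rows to consist of one of the rows $n,n+1,n+2$ and one row from each block $s\ge1$. Column 2 then forces row $n$, and column 1 forces row $[m-1,2]$. As in lemma 2.2, such covers correspond to the sequences with $h_0=0$ and $h_{m-1}=2$ that satisfy (S2).

The rest is a reduction of the forbidden-pairs type [8]. Satisfiability remains NP-complete when each variable occurs at most three times [14], and we may assume that each variable occurs with both signs.

Give the occurrences of each variable consecutive indices with alternating signs, and leave an unused index between different variables. Choose $m$ so that all these indices lie in $\{1,\dots,m-3\}$. Two occurrences are then adjacent exactly when they are complementary. Take the rules

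- $(s,0)\to[s+1,0]$ for $1\le s\le m-2$;
- $(m-1,0)\to[s,2]$ for each occurrence $s$ in the first clause;
- $(s,1)\to[s',2]$ for each occurrence $s$ in a clause and each occurrence $s'$ in the next clause;
- $(s,1)\to[s,2]$ for $s=m-1$ and for each occurrence $s$ in the last clause.

Since $h_0=0$, the first rules forbid adjacent non-zero entries. Starting from $h_{m-1}=2$, the other rules give an occurrence $s$ with $h_s=2$ in each clause in turn. No two of these are complementary, so the formula is satisfiable.

Conversely, given a satisfying assignment, choose a true occurrence in each clause. Put $h_s=2$ at these indices and at $m-1$, and $h_s=0$ elsewhere. This sequence satisfies (S2). Δ

**Remark 5.1.** Sequential lifting scans the zeros of $C$ in a given order and raises each one if validity permits. In the cases of theorem 5.1, its result is NP-hard to compute. Indeed, if the additional ones of an extension $S$ come first in the order, they are all accepted if and only if $S$ is valid.

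The *separation problem* for a class of inequalities asks whether a given rational point $(\bar x,\bar y)\ge0$ satisfying (2.1) violates a member of the class.

**Theorem 5.2.** *The separation problem is $\Sigma_2^p$-complete for each of the following classes:*

1) *the facets (2.2) given by the liftings of $C(tm+1,t)$, for any fixed $t\ge4$;*

2) *all facets of (PLP) with 0-1 coefficients.*

*Proof:* For membership in $\Sigma_2^p$, guess the violated inequality. For class 1), also guess for each zero of $S$ a set of $m$ rows that becomes a cover when that zero is raised. For class 2), guess $pd+p$ affinely independent 0-1 solutions that satisfy the inequality with equality. What remains is validity, which is a universal statement.

We prove hardness for both classes at once, with $p=d=k=tm+1$. Given a formula $\varphi(X,Y)$ in conjunctive normal form with $X=(X_1,\dots,X_g)$, it is $\Sigma_2^p$-complete to decide whether some $X$ makes $\varphi(X,\cdot)$ unsatisfiable [13].

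*Step 1. A weighted lifting problem.*

Using auxiliary variables in the standard way, write in conjunctive normal form the condition

$$\bigvee_{i=1}^g(\xi_i\wedge\eta_i)\ \vee\ \Big(\bigwedge_{i=1}^g(\xi_i\vee\eta_i)\ \wedge\ \varphi(\xi,Y)\Big).$$

Add the $2g$ unit clauses $\xi_i=0$ and $\eta_i=0$. Let $R$ be given by construction 2, repeating a clause other than these if necessary. Adding the literal $\xi_i=1$ to the clause $\xi_i=0$ adds a single one to $B(R)$, and likewise for $\eta_i$. Call these $2g$ ones *optional*.

Suppose at least $g$ optional ones are added. If both are added for some $i$, the clauses are satisfiable. Otherwise exactly one is added for each $i$. In that case, put $X_i=1$ if it is the one belonging to $\xi_i$, and $X_i=0$ otherwise. The clauses are then satisfiable if and only if $\varphi(X,\cdot)$ is.

Give weight $2g$ to each of the $f$ ones of $B(R)$ that are not in $C$, weight 1 to each optional one, and weight 0 to all other positions. Denote the weights by $w_{ij}$ and their sum by $W$. Put $K=2gf+g$.

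An extension has weight at least $K$ exactly when it lies above $B(R)$ and contains at least $g$ optional ones. By theorem 3.1 and lemmas 2.1 and 2.2, the following are equivalent:

- some $X$ makes $\varphi(X,\cdot)$ unsatisfiable;
- some valid extension has weight at least $K$;
- some lifting has weight at least $K$.

*Step 2. A point that singles out the extensions of $C$.*

We follow Chvátal's argument on critical edges [6]. We list pairs of 0-1 solutions, all of which use only assignments $x_{ij}$ with $c_{ij}=1$.

For each $(i,j)$ with $c_{ij}=1$, open the $m$ plants $j+1+st$, $0\le s<m$, and serve all destinations except $j$ from them. This is the first solution of the pair. The second also opens plant $i$ and serves $j$ from it. The two differ by an exchange of $y_i$ and $x_{ij}$.

For each $i$, open plant $i$ and the plants $i+1+st$, $0\le s<m$. Serve all destinations, with destination $i+1$ served either from plant $i$ or from plant $i+1$. This gives two solutions that differ by an exchange of $x_{i,i+1}$ and $x_{i+1,i+1}$.

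Let $(x^0,y^0)$ be the average of these $N=2k(t+1)$ solutions. Each of them satisfies (2.2) with equality, for every extension $S$.

Conversely, suppose a non-zero valid inequality with 0-1 coefficients is tight at $(x^0,y^0)$. It is then tight at all $N$ solutions. The exchanges show that it has the same coefficient on all $y_i$ and on all $x_{ij}$ with $c_{ij}=1$. If this coefficient were 0, the right-hand side would be 0. This is impossible, because all unit vectors are feasible. So the inequality is (2.2) for a valid extension $S$.

*Step 3. The perturbation.*

Put $\delta=1/(NW)$ and

$$\bar x_{ij}=x^0_{ij}+\delta w_{ij},\qquad \bar y_0=y^0_0-\delta(K-1),\qquad \bar y_i=y^0_i\quad(i\ne0).$$

Among the listed solutions, every destination is sometimes unserved, and every plant is sometimes open and sometimes closed. Also, $w_{ij}>0$ only where $c_{ij}=0$, and $K\le W$. Hence $(\bar x,\bar y)$ is non-negative and satisfies (2.1).

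A facet with 0-1 coefficients has an integer right-hand side. If it is not tight at $(x^0,y^0)$, its slack there is at least $1/N$. The perturbation increases its left-hand side by at most $\delta W=1/N$, so it is not violated.

If it is tight at $(x^0,y^0)$, then by step 2 it is (2.2) for a valid extension $S$. Such an inequality is violated by $(\bar x,\bar y)$ exactly when $S$ has weight at least $K$. By step 1, the point violates a member of either class if and only if some $X$ makes $\varphi(X,\cdot)$ unsatisfiable. Δ

**Remark 5.2.** By Carathéodory's theorem, membership in $L_I^{pd}$ is in NP. The separation problem for the class of *all* facets is therefore in coNP. Unless the polynomial hierarchy collapses, the facets with 0-1 coefficients are strictly harder to separate than the full set of facets.

Two problems remain. Theorem 4.1 covers $C(3m+1,3)$, but we do not know whether the validity of its extensions can be decided in polynomial time. We also do not know whether $k^{-2}\log_2\lambda(k,t)$ has a limit for fixed $t\ge3$.
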